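\documentclass[12pt,reqno,oneside]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mo}{\mathcal{M}^{\circ}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\ii}{\bar{\imath}}

\begin{document}

\title{The least entropy of a countable structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

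\begin{abstract}
Let $\M$ be a countably infinite structure in a finite relational language,
with trivial definable closure, so that some $\Sym(\Nats)$-invariant
probability measure is concentrated on its isomorphism class. We ask how
slowly the entropy function of such a measure can grow. We show that it can
always be made at most $\log n!+o(n)$, so that up to the error term no such
structure costs more than the rational order. We then determine the
non-decreasing functions $\varphi$ for which a bound $O(n\varphi(n))$ can be
attained. There are exactly five possibilities, each with a structural
characterization: all $\varphi$; the non-zero $\varphi$; the unbounded
$\varphi$; those with $\sum\varphi(n)/(n\log^2 n)=\infty$; and those with
$\varphi(n)=\Omega(\log n)$. Only the first three occur for graphs, and the
fourth requires a relation of arity at least $3$. If the measure is required
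to be ergodic, the classification is unchanged in arity at most $3$, while in
arity $4$ there are continuum many possibilities.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An \emph{invariant measure} is a probability measure on the structures with
underlying set $\Nats$ that is unchanged when $\Nats$ is permuted. The amount
of randomness it carries is recorded by its \emph{entropy function}, whose
value at $n$ is the Shannon entropy of the substructure on
$\{0,\dots,n-1\}$. Ackerman, Freer, and Patel \cite{AFP18} studied the growth
of these functions, extending results of Aldous \cite{Ald85}, Janson
\cite{Jan13}, and Hatami--Norine \cite{HN13}. They showed, among other things,
that by sampling from blow ups of the Rado $k$-hypergraph one obtains entropy
functions that grow arbitrarily fast within $o(n^k)$.

Many invariant measures produce only one structure, up to isomorphism. By
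\cite{AFP16}, which builds on work of Petrov and Vershik \cite{PV10}, a
countably infinite structure $\M$ arises in this way precisely when it has
trivial definable closure. Unless $\M$ is highly homogeneous, it then arises
from continuum many ergodic invariant measures \cite{AFKP17}. In this paper we
fix $\M$, in a finite relational language, and ask how small the entropy
function of such a measure can be. In other words, how much randomness does it
take to build $\M$ symmetrically?

Two examples suggest the range of answers. Every invariant measure on linear
orders has entropy function exactly $\log n!$. On the other hand, while the
usual construction of the Rado graph uses $\binom n2$ bits, we will see that
$O(n\varphi(n))$ bits suffice for any non-decreasing $\varphi\to\infty$, and
that $O(n)$ bits do not.

The closest earlier estimates that we know of are those of Hatami--Norine
\cite{HN13}. They prove a bound of $O(n\log n)$ for limits of graphs from a
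random-free property, and give a graphon of linear entropy that is not a step
function. Our results also resemble the jumps in the speeds of hereditary
properties \cite{BBW00,LT18}. The speed, however, counts all of the finite
substructures of $\M$, and for the Rado graph it is as large as possible.

In \S\ref{branch-subsec} we introduce five successively weaker conditions on
$\M$, which describe the ways in which its finite subsets can be duplicated.
In Section~\ref{small-sec} we show that a slowly growing entropy function
forces these conditions. The main step, Theorem~\ref{necessary}(3), is that
when $\sum\Ent(\mu)(n)/(n\log n)^2$ converges, the random structure looks like
a blow up of a finite structure on sets of density arbitrarily close to $1$.
(Homogeneous sets of positive density have been studied, through stability
rather than entropy, by Coregliano and Malliaris \cite{CM22}.)

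In Section~\ref{tower-sec} we construct measures that match these lower
bounds, using a variant of the inverse limit construction of \cite{AFNP16}. We
prove in Theorem~\ref{universal} that every $\M$ with trivial definable closure
in a finite relational language has an ergodic invariant measure of entropy at
most $\log n!+o(n)$, whatever the arities of its relations.

In Section~\ref{five-sec} we combine the two directions.
Theorem~\ref{classification} divides these structures into five classes, and
determines for each class exactly which bounds $O(n\varphi(n))$, with $\varphi$
non-decreasing, can be attained. One class is governed by an integral test: its
members can be built with entropy $O(n\log n/\log\log n)$, but not with entropy
$O(n\log n/(\log\log n)^{1+\eta})$ for any $\eta>0$. We show that this class
first appears in arity $3$, and that every graph with trivial definable closure
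can be built with entropy as close to linear as desired.

Finally, in Section~\ref{ergodic-sec} we restrict attention to ergodic
measures. This changes nothing in arity at most $3$. In arity $4$, we show in
Theorem~\ref{four} that each of the functions $n\log n/(\log\log n)^\beta$, for
$0<\beta<1$, is the least ergodic entropy of some structure.

\subsection{Preliminaries}
\emph{Throughout the paper, $L$ is a finite relational language whose symbols
have arities between $1$ and $k$, where $k\ge2$, and $\M$ is a countably
infinite $L$-structure. We put $c:=k+2$.}

We write $[n]:=\{0,\dots,n-1\}$, take logarithms to base $2$, and write $h(Z)$
for the Shannon entropy of a discrete random variable $Z$. A tuple is
\emph{non-repeating} when its entries are distinct. We often use the same
symbol for a structure and its underlying set.

For an invariant measure $\mu$ on the $L$-structures with underlying set
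$\Nats$, the entropy function is $\Ent(\mu)(n):=h(\G|_{[n]})$, where $\G$ has
distribution $\mu$. We say that $\mu$ is \emph{concentrated on} $\M$ when
$\G\cong\M$ a.s. It is \emph{ergodic} when every Borel set that is invariant
under the finitary permutations of $\Nats$ has measure $0$ or $1$. The
structure $\M$ has \emph{trivial definable closure} when, for each finite
$A\subseteq\M$, no element outside $A$ is fixed by all automorphisms fixing $A$
pointwise. By \cite[Theorem~1.1]{AFP16}, this holds if and only if some
invariant measure is concentrated on $\M$.

\begin{definition}
A \defn{rate} is a non-decreasing function $\varphi\colon\Nats\to[0,\infty)$.
We say that $\M$ \defn{attains} $\varphi$ when some invariant measure $\mu$
concentrated on $\M$ satisfies $\Ent(\mu)(n)=O(n\varphi(n))$, and that it does
so \defn{ergodically} when $\mu$ can be taken to be ergodic.
\end{definition}

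As in \cite[\S1.2]{AFP18}, we may replace each relation by one relation for
each pattern of equalities among its arguments. This does not increase arities,
and it changes neither automorphism groups nor entropy functions. We therefore
assume that $\M$ is \emph{non-redundant}, i.e., that its relations hold only of
non-repeating tuples.

All of our upper bounds will use the following observation.

\begin{lemma}\label{coding}
Suppose that a random $L$-structure $\G_n$ on $[n]$ agrees with a function of a
discrete random variable $Z$ outside an event of probability $p$. Then
$h(\G_n)\le h(Z)+1+p|L|n^k$.
\end{lemma}

\begin{proof}
Reveal $Z$, then whether the event occurred, and, if it did, the at most
$|L|n^k$ bits that describe $\G_n$.
\end{proof}

\subsection{Branchings and loopings}\label{branch-subsec}

The next notion is a version, for orbits, of the branchings used in
\cite[\S3]{AFNP16}.

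\begin{definition}
A \defn{branching} of a finite set $A\subseteq\M$ is a surjection
$\pi\colon B\to A$, with $B\subseteq\M$ finite, such that every section of
$\pi$ extends to an automorphism of $\M$. Its \defn{width} is the least size of
a fibre.
\end{definition}

The restriction of $\pi$ to any subset of $B$ is a branching of its image. A
branching determines the relations among elements of distinct fibres. We will
describe the remaining relations by means of a redundant structure.

\begin{definition}
A \defn{looping} of $\M$ is an $L$-structure $\Mo$ on the same set that agrees
with $\M$ on non-repeating tuples. A branching $\pi\colon B\to A$
\defn{preserves} $\Mo$ when
\[
\Mo\models R(\bar b)\quad\text{if and only if}\quad\Mo\models R(\pi(\bar b))
\]
for all $R\in L$ and all tuples $\bar b$ from $B$. It \defn{follows} $\Mo$ when
this holds for all non-repeating $\bar b$.
\end{definition}

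Two elements of $\M$ are \emph{twins} when they are equal or their
transposition is an automorphism. This is an equivalence relation. Consider the
following conditions.
\begin{itemize}
\item[(P1)] Every permutation of $\M$ is an automorphism.
\item[(P2)] Every element of $\M$ has infinitely many twins.
\item[(P3)] For some looping $\Mo$, every finite subset of $\M$ has arbitrarily
wide branchings that preserve $\Mo$.
\item[(P4)] For some looping $\Mo$, every finite subset of $\M$ has arbitrarily
wide branchings that follow $\Mo$.
\item[(P5)] Every finite subset of $\M$ has arbitrarily wide branchings.
\end{itemize}
Each condition implies the next. For the one implication that is not immediate,
assume (P2), and declare $\Mo\models R(\bar a)$ when $\M\models R(\bar a')$ for
some (equivalently, every) non-repeating $\bar a'$ whose entries are twins of
the corresponding entries of $\bar a$. Choosing pairwise disjoint sets of twins
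as fibres gives the branchings required by (P3).

To verify (P4), it is enough to treat each finite set separately.

\begin{lemma}\label{compact}
Suppose that every finite subset of $\M$ has arbitrarily wide branchings in
which, for $R\in L$ and non-repeating $\bar b$, the truth value of $R(\bar b)$
depends only on $R$ and $\pi(\bar b)$. Then \textup{(P4)} holds.
\end{lemma}

\begin{proof}
For $t\ge k$, take such a branching of width at least $t$ of the first $t$
elements of $\M$. It defines a looping of the substructure on these elements.
Along a subsequence, these loopings converge pointwise to a looping $\Mo$ of
$\M$. Given a finite set $A$, the restriction of the $t$-th branching to the
preimage of $A$ follows $\Mo$ for all large $t$ in the subsequence.
\end{proof}

A branching is \emph{ordered} when each fibre is given a linear order. The
\emph{pattern} of a tuple $\bar b$ from $B$ then consists of $\pi(\bar b)$
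together with the order and equality relations between those entries that lie
in the same fibre. We will use the product Ramsey theorem \cite[\S5.1]{GRS90}
in the following form.

\begin{lemma}\label{ramsey}
Fix $A$, a width $K$, and a finite set of colours. If the tuples of length at
most $k$ from a sufficiently wide ordered branching of $A$ are coloured, then
it restricts to a branching of $A$ of width $K$ in which the colour of a tuple
depends only on its pattern.
\end{lemma}

\section{Invariant measures of small entropy}\label{small-sec}

In this section we derive the conditions (P1)--(P5) from upper bounds on the
entropy function. We partition the elements according to their types over a
random set of parameters, a familiar device in the study of regularity
\cite{AFN07,LS10}. Small entropy will make most of the parts large, and on
large parts every relation will be nearly constant.

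\emph{For the rest of this section, fix an invariant measure $\mu$ concentrated
on $\M$, and write $\Ent(n)$ for $\Ent(\mu)(n)$.}

Transport $\mu$ along a bijection to obtain a random structure $\N$ on $\Ints$.
By invariance, $\N|_\Nats$ has distribution $\mu$. The negative integers will
be our parameters. Let $\I$ be the $\sigma$-algebra of events that are
invariant under the finitary permutations of $\Nats$. A random set
$S\subseteq\Nats^r$ is \emph{equivariant} when it is a Borel function of $\N$
that commutes with these permutations. Its \emph{density} is
$\lambda(S):=\lim_m|S\cap[m]^r|/m^r$. When we speak of proportions or of random
elements of sets of positive density, we mean the corresponding limits over
$[m]$. The following law of large numbers is standard.

\begin{lemma}\label{density}
If $S$ is equivariant, then $\lambda(S)=\Prob((0,\dots,r-1)\in S\mid\I)$ a.s.
In particular, a.s.\ $\lambda(S)>0$ whenever $S$ contains a non-repeating
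tuple, and $\lambda$ is a.s.\ continuous along any given monotone sequence of
equivariant sets.
\end{lemma}

\begin{proof}
The proportion of the non-repeating tuples from $[m]$ that lie in $S$ is a
reverse martingale in $m$, which gives the first claim. Hence any given
non-repeating tuple lies in $S$ while $\lambda(S)=0$ with probability
$\Exp(\lambda(S);\lambda(S)=0)=0$. The last claim is conditional monotone
convergence.
\end{proof}

\begin{definition}
An \defn{$n$-cell} is the set of all elements of $\Nats$ that realize a given
quantifier-free type over $\{-1,\dots,-n\}$ in $\N$. Write $C_n(x)$ for the
$n$-cell containing $x$, and define
\[
D(n):=\Exp\log\frac1{\lambda(C_n(0))}.
\]
\end{definition}

There are finitely many $n$-cells. They refine as $n$ increases, so $D$ is
non-decreasing.

\begin{lemma}\label{increment}
For all $n$, we have $\Ent(n)\ge\frac n2D(\lfloor n/2\rfloor)$.
\end{lemma}

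\begin{proof}
The difference $\Ent(n+1)-\Ent(n)$ is the conditional entropy of the type of
$0$ over $\{-1,\dots,-n\}$, given the structure on these parameters. That
structure is $\I$-measurable, so the difference is at least the conditional
entropy given $\I$. By Lemma~\ref{density}, this equals $D(n)$. Now sum, using
the monotonicity of $D$.
\end{proof}

For $R\in L$ of arity $r$ and $i<r$, let $\Delta_{n,R,i}$ be the set of
$(\bar z,y)\in\Nats^{r+1}$ such that $y\in C_n(z_i)$ and replacing $z_i$ by $y$
changes the truth value of $R(\bar z)$. Put
$\delta_n:=\sum_{R,i}\lambda(\Delta_{n,R,i})$.

\begin{lemma}\label{defect}
For $n\ge1$, any given non-repeating tuple lies in $\Delta_{n,R,i}$ with
probability at most $k/n$. Hence $\Exp\,\delta_n=O(1/n)$.
\end{lemma}

\begin{proof}
If $r=1$ the set is empty. Otherwise, consider $m:=\lfloor n/(r-1)\rfloor$
disjoint non-repeating $(r-1)$-tuples from $\{-1,\dots,-n\}$, followed by the
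tuple obtained from $\bar z$ by deleting $z_i$. For each of these, consider the
event that inserting $z_i$ and inserting $y$ in position $i$ give different
truth values of $R$. These $m+1$ events are exchangeable, and
$(\bar z,y)\in\Delta_{n,R,i}$ implies that only the last one occurs. This has
probability at most $1/(m+1)\le k/n$.
\end{proof}

Let $\varepsilon:=1/(10k)$. Call an $n$-cell \emph{large} when its density is
at least $n^{-\varepsilon}$, and call $n$ \emph{tame} when $n>16$ and
$\delta_n\le n^{-1/2}$. By Markov's inequality,
\begin{equation}\label{markov}
\Prob(C_n(0)\text{ is not large})\le\frac{D(n)}{\varepsilon\log n}
\qquad\text{and}\qquad
\Prob(n\text{ is not tame})=O(n^{-1/2}).
\end{equation}

\begin{lemma}\label{majority}
Suppose that $n$ is tame, that $R\in L$ has arity $r$, and that
$X_0,\dots,X_{r-1}$ are large $n$-cells, not necessarily distinct. Then $R$ has
the same truth value on all but a proportion $n^{-1/4}$ of
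$X_0\times\dots\times X_{r-1}$.
\end{lemma}

\begin{proof}
Let $\theta$ be the proportion on which $R$ holds. Two independent random
tuples from the product give different truth values with probability
$2\theta(1-\theta)\ge\min(\theta,1-\theta)$. Pass from one tuple to the other
by changing one coordinate at a time. The $i$-th step changes the truth value
with probability at most $\lambda(\Delta_{n,R,i})\,n^{(k+1)\varepsilon}$. Hence
$\min(\theta,1-\theta)\le\delta_nn^{(k+1)\varepsilon}\le n^{-1/4}$.
\end{proof}

We call this truth value the \emph{majority value} of $R$ on the product. To
find branchings we use the following form of Erd\H{o}s's box theorem
\cite{Erd64}, which follows by applying Jensen's inequality once in each
coordinate.

\begin{lemma}\label{box}
Let $S$ contain a proportion $\alpha$ of a product $X_0\times\dots\times
X_{r-1}$ of finite sets. Choose $K$ elements from each $X_i$, uniformly and
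independently. Then all $K^r$ transversals lie in $S$ with probability at least
$\alpha^{K^r}$. Consequently, every subset of $\Nats^r$ of positive density
contains a product of $r$ pairwise disjoint $K$-element sets.
\end{lemma}

We now prove the main result of this section.

\begin{theorem}\label{necessary}
\leavevmode
\begin{enumerate}
\item If $\liminf\Ent(n)/n=0$, then $\M$ satisfies \textup{(P1)}.
\item If $\liminf\Ent(n)/n<\infty$, then $\M$ satisfies \textup{(P2)}.
\item If $\sum_{n\ge2}\Ent(n)/(n\log n)^2<\infty$, then $\M$ satisfies
\textup{(P3)}.
\item If $\liminf\Ent(n)/(n\log n)=0$, then $\M$ satisfies \textup{(P4)}.
\item In every case, $\M$ satisfies \textup{(P5)}.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to verify each condition for $\N|_\Nats$ at a typical outcome. Each
$\Aut(\M)$-orbit of non-repeating tuples corresponds to an equivariant set,
which is Borel by Scott's isomorphism theorem. There are countably many such
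orbits, so a.s.\ every orbit of non-repeating tuples in $\N|_\Nats$ has
positive density. A product of pairwise disjoint sets contained in the orbit of
$\bar a$ yields a branching of the set of entries of $\bar a$. Thus
Lemma~\ref{box} gives (5).

\smallskip
(1) and (2). By Lemma~\ref{increment}, $D$ is bounded, so a.s.\
$\lim_n\lambda(C_n(x))>0$ for all $x$. Write $x\sim y$ when $y\in C_n(x)$ for
all $n$. By Lemma~\ref{density}, applied to $\Nats\setminus\{x\}$, the
$\sim$-class of $x$ has positive density, and so is infinite. Letting
$n\to\infty$ in Lemma~\ref{defect}, we see that a.s.\ no relation changes its
value when an entry of a non-repeating tuple is replaced by a new
$\sim$-equivalent element. Any two non-repeating tuples with $\sim$-equivalent
entries are connected by such replacements, through a third tuple disjoint from
both. Hence the relations on non-repeating tuples depend only on
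$\sim$-classes, and $\sim$-equivalent elements are twins. This proves (2). In
case (1) we have $D\equiv0$, so there is only one $\sim$-class.

\smallskip
(3). By Lemma~\ref{increment}, $\sum D(n)/(n\log^2n)<\infty$. So a.s., for
every $x$, the non-decreasing function $f_x(n):=\log(1/\lambda(C_n(x)))$
satisfies $\sum f_x(n)/(n\log^2n)<\infty$. The tail of this series from $n$
onwards is at least a constant multiple of $f_x(n)/\log n$, and therefore
$f_x(n)=o(\log n)$. It follows that the equivariant sets
\[
G_j:=\{x\in\Nats: C_{2^i}(x)\text{ is large for all }i\ge j\}
\]
increase to $\Nats$, and so $\lambda(G_j)\to1$. By \eqref{markov} and the
Borel--Cantelli lemma, $2^i$ is tame for all large $i$.

Let $j$ be sufficiently large, and let $\bar x$ be a tuple from $G_j$, possibly
with repetitions. We claim that the majority value of $R$ on
$\prod_lC_n(x_l)$ is the same for all $n=2^i$ with $i\ge j$. Indeed,
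$\prod_lC_{2n}(x_l)$ occupies a proportion at least $(2n)^{-1/10}$ of
$\prod_lC_n(x_l)$. If the two majority values differed, Lemma~\ref{majority}
would give $\frac12(2n)^{-1/10}\le n^{-1/4}$, which is false for large $n$.

Let $\Mo$ be the structure on $\Nats$ in which $R(\bar x)$ takes this eventual
majority value. For each $R$, the set of tuples on which $\Mo$ and $\N$ differ
is equivariant, and its density is at most $k(1-\lambda(G_j))+2^{-j/4}$ for all
large $j$. Hence it has density $0$ and contains no non-repeating tuple. So
$\Mo$ is a looping of $\N|_\Nats$.

Now let $\bar a$ be non-repeating, and choose a large $j$ such that $G_j$
contains its entries. Let $S$ be the set of $\bar b$ in the orbit of $\bar a$
such that $b_l\in G_j\cap C_{2^j}(a_l)$ for every $l$. This is one of countably
many equivariant sets, indexed by an orbit of $\M$, an integer, and a tuple of
types. It contains $\bar a$, so it has positive density, and Lemma~\ref{box}
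provides arbitrarily wide branchings whose transversals lie in $S$. These
preserve $\Mo$, because the relations of $\Mo$ on $G_j$ depend only on
$2^j$-cells.

\smallskip
(4). By Lemma~\ref{increment}, there is a sequence $n_j\to\infty$ such that
$\sum_j(D(n_j)/\log n_j+n_j^{-1/2})<\infty$. By \eqref{markov}, a.s.\ $n_j$ is
eventually tame and the union of the large $n_j$-cells has density tending to
$1$. Fix $K$ and a non-repeating $r$-tuple $\bar a$, whose orbit has density
$\alpha>0$. For all large $j$, the orbit occupies a proportion more than
$\alpha/2$ of some product $X_0\times\dots\times X_{r-1}$ of large $n_j$-cells.

Choose $K$ elements independently from each $X_i\cap[m]$, and let $m\to\infty$.
By Lemma~\ref{box}, all transversals lie in the orbit with probability at least
$(\alpha/2)^{K^r}$. The chosen elements are distinct with probability tending
to $1$. By Lemma~\ref{majority}, the probability that some relation fails to
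take its majority value on some non-repeating tuple of them is at most
$|L|(rK)^kn_j^{-1/4}+o(1)$. For large $j$ and $m$ we therefore obtain a
branching as in Lemma~\ref{compact}, which gives (P4).
\end{proof}

\section{Invariant measures arising from towers}\label{tower-sec}

In this section we construct invariant measures of small entropy. As in
\cite{PV10,AFP16,AFNP16}, we alternately duplicate points and add witnesses to
extension axioms, and then sample from the limit. The witnesses can be given so
little weight that they hardly affect the entropy. The work lies in choosing
and weighting the branchings.

\emph{For the rest of this section, suppose that $\M$ satisfies \textup{(P5)}.}

Enumerate the $\Aut(\M)$-orbits of non-empty non-repeating tuples as
$O_0,O_1,\dots$, where $O_0$ is an orbit of single elements.

\begin{definition}
A \defn{tower} consists of finite sets $B_d\subseteq A_d\subseteq\M$ for
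$d\in\Nats$, with $B_0=\emptyset$, and branchings
$\pi_d\colon B_{d+1}\to A_d$ of width at least $2$, with the following
property. If $i\le d$, and $\bar a$ is a possibly empty tuple from $B_d$ such
that $(\bar a,b)\in O_i$ for some $b\in\M$, then there is such a $b$ in
$A_d\setminus B_d$.
\end{definition}

If there is one such $b$, there are infinitely many: take a wide branching of
the entries of $(\bar a,b)$, fix a transversal over $\bar a$, and move it to
$\bar a$ by an automorphism. So any $B_d$ can be enlarged to a suitable $A_d$.
We may therefore build a tower recursively, using at each step any branching of
$A_d$ of width at least $2$.

We regard the sets $A_d$ as the disjoint levels of a forest, in which the
children of $a\in A_d$ are the elements of $\pi_d^{-1}(a)$. Its \emph{roots}
are the elements of the sets $A_d\setminus B_d$. A \emph{branch} is an infinite
path $x$ starting at a root, and $x(d)$ denotes its element at level $d$, when
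there is one.

Give the roots positive weights that sum to $1$. We are free to require that
the weights have finite entropy and that, for every $d$, the roots above level
$d$ have total weight at most a prescribed positive number. For each root $v$,
let $m_v$ be a non-atomic probability measure on the branches starting at $v$.
Let $x_0,x_1,\dots$ be i.i.d.\ branches drawn from the weighted sum of the
$m_v$. For a non-repeating tuple $\ii$ from $\Nats$, write $x_{\ii}(d)$ for the
tuple of the corresponding elements at level $d$. It is a.s.\ defined and
non-repeating for all large $d$, and from the first such level onwards its
orbit does not change. Define a random non-redundant structure $\G$ on $\Nats$
by
\[
\G\models R(\ii)\qquad\text{if and only if}\qquad
\M\models R(x_{\ii}(d))\text{ for all large }d.
\]

\begin{lemma}\label{sampling}
The distribution of $\G$ is an ergodic invariant measure concentrated on $\M$.
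\end{lemma}

\begin{proof}
Invariance is clear, and ergodicity follows from the Hewitt--Savage zero--one
law. Almost surely every root is the start of some $x_i$. We show that the
partial isomorphisms $\ii\mapsto\bar a$, where $\bar a$ lies in the eventual
orbit of $x_{\ii}(d)$, then form a back-and-forth system.

Given a new index $i'$, take $d$ large and apply to $x_{i'}(d)$ an automorphism
that carries $x_{\ii}(d)$ to $\bar a$. This gives an image for $i'$. Given a
new element $b\in\M$, let $O_l$ be the orbit of $(\bar a,b)$. Take $d\ge l$
such that $x_{\ii}(d)$ is a non-repeating tuple from $B_d$. There is a root $v$
at level $d$ with $(x_{\ii}(d),v)\in O_l$, and any $i'$ for which $x_{i'}$
starts at $v$ is a preimage for $b$.
\end{proof}

Our first use of towers gives entropy functions that are nearly linear.

\begin{lemma}\label{nearlinear}
Suppose that a tower and measures $m_v$ have the following property, for all
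$d$ and $n$ and all choices of root weights: a.s.\ on the event that
$x_0,\dots,x_{n-1}$ start at level at most $d$, the structure $\G|_{[n]}$ is a
function of $x_0(d),\dots,x_{n-1}(d)$. Then $\M$ attains every unbounded rate
ergodically.
\end{lemma}

\begin{proof}
Given an unbounded rate $\varphi$, choose $0<n_0<n_1<\cdots$ with
$\varphi(n_d)\ge\log|A_d|$. Give the roots above level $d$ total weight at most
$n_{d+1}^{-c}$. For $n_d\le n<n_{d+1}$, the event fails with probability at
most $n^{-k}$. So Lemma~\ref{coding} gives
$h(\G|_{[n]})\le n\log|A_d|+O(1)\le n\varphi(n)+O(1)$.
\end{proof}

\begin{proposition}\label{p3}
If $\M$ satisfies \textup{(P3)}, then it attains every unbounded rate
ergodically.
\end{proposition}

\begin{proof}
Take a tower whose branchings preserve $\Mo$, and let $m_v$ choose children
uniformly. Whenever $\ii$ is non-repeating and $x_{\ii}(d)$ is defined,
$\G\models R(\ii)$ if and only if $\Mo\models R(x_{\ii}(d))$. So
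Lemma~\ref{nearlinear} applies.
\end{proof}

Under (P4), the choice among the $K$ children of a node is invisible in a
sample of size $n$ when $K\ge n^c$. It costs about $\log K$ bits per element
once the sample is larger, and this cost is incurred at every level. We reduce
it by making $K$ random. For $j\in\Nats$, put $N_j:=2^{2^j}$.

\begin{proposition}\label{p4}
If $\M$ satisfies \textup{(P4)}, then it attains every rate $\varphi$ such that
$\sum_{n\ge2}\varphi(n)/(n\log^2n)=\infty$. If $k\le3$, it does so ergodically.
\end{proposition}

\begin{proof}
Grouping the terms with $N_j\le n<N_{j+1}$ shows that
$\sum_j2^{-j}\varphi(N_j)=\infty$. Summation by parts then shows that the
numbers
\[
q_j:=\min\bigl(1,\ 2^{-j}(\varphi(N_j)-\varphi(N_{j-1}))\bigr),\qquad j\ge1,
\]
have infinite sum. So we can divide the positive integers into consecutive
finite intervals $J_0,J_1,\dots$, and choose $0\le w_j\le q_j$, in such a way
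that $\sum_{j\in J_d}w_j=1$ for every $d$. Note that
\begin{equation}\label{budget}
\sum_{1\le i\le j}w_i2^i\le\varphi(N_j).
\end{equation}

Build a tower of ordered branchings that follow $\Mo$, in which each fibre of
$\pi_d$ is divided into consecutive \emph{groups}, indexed in increasing order
by $j\in J_d$, with group $j$ of size $N_j^c$. By Lemma~\ref{ramsey}, we may
also arrange that the relations of $\Mo$ on tuples from $B_{d+1}$ depend only
on their patterns. Choose root weights of finite entropy such that the roots
above level $d$ have total weight at most $N_{1+\max J_d}^{-c}$.

A branch passes from level $d$ to level $d+1$ by choosing a group $j\in J_d$
with probability $w_j$, and then choosing a child uniformly in that group.
Different levels are independent. We consider two versions of this procedure.
\begin{itemize}
\item[(A)] The group is chosen once for each level and is shared by all
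branches.
\item[(B)] Each branch chooses its own groups independently.
\end{itemize}
By Lemma~\ref{sampling}, applied conditionally on the groups in version (A),
both give invariant measures concentrated on $\M$. The one given by (B) is
ergodic. A single branch has the same distribution in the two versions.

Let $N_j\le n<N_{j+1}$, where $j\in J_d$. The \emph{label} of a branch $x$
starting at level at most $d$ is $x(d+1)$ if this lies in a group of index at
most $j$, and is $x(d)$ otherwise. All other branches receive one dummy label.
The label is determined by the root, by the group and the position in it chosen
at each level below $d$, and by the same data at level $d$ when the group has
index at most $j$. Since $w\log(1/w)\le iw+2^{-i}$ for $w\in[0,1]$, the entropy
of a label is at most
\begin{equation}\label{label}
O(1)+\sum_{1\le i\le j}w_i\log\frac{N_i^c}{w_i}
\ \le\ O(1)+(c+1)\sum_{1\le i\le j}w_i2^i .
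\end{equation}
By \eqref{budget}, the labels of $x_0,\dots,x_{n-1}$ have joint entropy
$O(n\varphi(n))$.

Groups of index greater than $j$ have size at least $n^c$. So outside an event
of probability $O(n^{-k})$, the branches $x_0,\dots,x_{n-1}$ start at level at
most $d$, are distinct at level $d+2$, and can coincide at level $d+1$ only in
groups of index at most $j$. By Lemma~\ref{coding}, it remains to show that in
this case the labels determine $\G|_{[n]}$.

Let $\ii$ be a non-repeating tuple from $[n]$, and put $\bar b:=x_{\ii}(d+1)$.
As $\pi_{d+1}$ follows $\Mo$, we have $\G\models R(\ii)$ if and only if
$\Mo\models R(\bar b)$. The labels determine $\pi_d(\bar b)$, and also which
entries of $\bar b$ are equal. If $\bar b$ is non-repeating, then the truth
value is determined by $\pi_d(\bar b)$, because $\pi_d$ follows $\Mo$. Suppose
that $\bar b$ has a repeated entry $b$, which must lie in a group of index at
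most $j$.

In version (A), all entries of $\bar b$ then lie in groups of that index, so
the labels determine $\bar b$. In version (B) with $k\le3$, the tuple has at
most one entry $b'\neq b$. Either $b'$ is itself a label, or it lies in a group
of index greater than $j$, in which case it comes after $b$ if they share a
fibre. So the labels determine the pattern of $\bar b$, and hence the truth
value.
\end{proof}

In general a branching cannot be made symmetric within its fibres. Ramsey's
theorem shows, however, that a linear order accounts for all of the asymmetry.

\begin{theorem}\label{universal}
If $\M$ has trivial definable closure, then some ergodic invariant measure
$\mu$ concentrated on $\M$ satisfies $\Ent(\mu)(n)\le\log n!+o(n)$.
\end{theorem}

\begin{proof}
Condition (P5) holds by Theorem~\ref{necessary}(5). Apply Lemma~\ref{ramsey},
colouring tuples by the relations that they satisfy, and pass to a limit as in
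the proof of Lemma~\ref{compact}. This gives a function $\Theta$, assigning a
truth value to each relation symbol and each pattern of the appropriate length
over $\M$, such that every finite set has arbitrarily wide ordered branchings
whose relations are given by $\Theta$. For a tuple $\bar b$ from $\M$ of length
at most $k$, let $\tau(\bar b)$ record the values of $\Theta$ on the patterns
lying over $\bar b$. This is a colouring with finitely many colours.

Build a tower of ordered branchings whose relations are given by $\Theta$. By a
second use of Lemma~\ref{ramsey}, arrange that on tuples from $B_{d+1}$ the
colour $\tau$ depends only on the pattern. Writing $a_d:=|A_d|$, let each fibre
of $\pi_d$ consist of $d+1$ consecutive groups, of sizes
\[
(2a_d)^{2c(4c)^i}\qquad\text{for }0\le i\le d.
\]
A branch chooses a group uniformly, and then a child uniformly in that group.
Give the roots above level $d$ total weight at most $a_{d+1}^{-2c}$.

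Let $a_d^2\le n<a_{d+1}^2$, and note that $d\le\log a_d\le\log n$. Call a group
in $B_{d+1}$ \emph{small} if its size is at most $n^{1/4}$, \emph{big} if its
size is at least $n^c$, and \emph{medium} otherwise. Each fibre has at most one
medium group, and every group in $B_{d+2}$ has size at least $n^c$. So outside
an event of probability $O(n^{-k})$, the branches $x_0,\dots,x_{n-1}$ start at
level at most $d$, are distinct at level $d+2$, and do not coincide at level
$d+1$ in a big group. We work outside this event.

Order $A_d$ arbitrarily, and sort the $n$ branches lexicographically by
$(x(d),x(d+1),x(d+2))$. The truth value of $R(\ii)$ is determined by
$\tau(x_{\ii}(d+1))$ and the order relations within fibres at level $d+2$. In
turn, $\tau(x_{\ii}(d+1))$ is determined by the pattern of $x_{\ii}(d+1)$.
Hence $\G|_{[n]}$ is determined by the following data:
\begin{itemize}
\item the sorting permutation;
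\item the number of the branches passing through each group in $B_{d+1}$, and
through each element of a small group;
\item for each branch passing through a medium group, one bit saying whether it
agrees at level $d+1$ with its predecessor in the sorted list.
\end{itemize}
The first item has entropy at most $\log n!$. The second has entropy at most
$2a_d(d+1)n^{1/4}\log(n+1)=o(n)$. Given the second, the third has conditional
entropy at most the expected number of its bits, which is at most $n/(d+1)$.
Since $d\to\infty$ as $n\to\infty$, Lemma~\ref{coding} completes the proof.
\end{proof}

The main term cannot be improved, since an invariant measure concentrated on
$(\mathbb{Q},<)$ induces the uniform distribution on the linear orders of
$[n]$.

\section{The five classes of countable structures}\label{five-sec}

We can now determine which rates a structure attains.

\emph{For the rest of this section, suppose that $\M$ has trivial definable
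closure.}

\begin{definition}
The \defn{class} of $\M$ is the least $i\in\{1,\dots,5\}$ such that $\M$
satisfies \textup{(P$i$)}.
\end{definition}

\begin{theorem}\label{classification}
The rates attained by $\M$ are exactly the following.
\begin{enumerate}
\item In class $1$: all rates.
\item In class $2$: the rates that are not identically zero.
\item In class $3$: the unbounded rates.
\item In class $4$: the rates with $\sum_{n\ge2}\varphi(n)/(n\log^2n)=\infty$.
\item In class $5$: the rates with $\liminf\varphi(n)/\log n>0$.
\end{enumerate}
Outside class $4$, every rate that is attained is attained ergodically.
\end{theorem}

\begin{proof}
If a structure of class $i\ge2$ attained a rate not listed for that class, then
by part $(i-1)$ of Theorem~\ref{necessary} it would satisfy (P$(i-1)$), which
is impossible.

Conversely, in class $1$ there is only one copy of $\M$ on $\Nats$, and its
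point mass has entropy function $0$. In class $2$, choose a distribution of
full support and finite entropy on the set of twin classes, and assign a twin
class to each element of $\Nats$ independently. Each one is a.s.\ assigned
infinitely often, so the assignment determines a copy of $\M$. The resulting
invariant measure is ergodic by the Hewitt--Savage law, and its entropy
function is $O(n)$. Classes $3$, $4$, and $5$ are covered by
Propositions~\ref{p3} and~\ref{p4} and Theorem~\ref{universal}.
\end{proof}

Fewer classes are available in low arity.

\begin{proposition}\label{binary}
If $k=2$, then $\M$ is not of class $4$. If $\M$ is a graph, then it is of
class at most $3$, and so attains every unbounded rate ergodically.
\end{proposition}

\begin{proof}
Suppose that $k=2$ and (P4) holds, and take a tower whose branchings follow
$\Mo$. Colour each node $u$ by the set of binary $R\in L$ such that
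$\Mo\models R(u,u)$. The binary relations between two distinct branches from
the same root are given by the colour of their last common node.

For each root $v$, choose a descendant $u$ such that the set of colours
occurring among the descendants of $u$ is minimal, and fix a colour $\gamma_v$
in this set. Then every descendant of $u$ has a descendant of colour
$\gamma_v$. Starting from $u$, pass to a node of colour $\gamma_v$, toss a coin
to choose between two of its children, pass from that child to a node of colour
$\gamma_v$, and so on, all choices other than the tosses being fixed in
advance. This defines a non-atomic measure $m_v$ under which the last common
node of two independent branches has colour $\gamma_v$ a.s.

Now consider two sampled branches $x,y$ that are defined at level $d$. If
$x(d)\ne y(d)$, then their relations are those of this pair in $\M$. If
$x(d)=y(d)$, then their relations are determined by this node and by
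$\gamma_v$, where $v$ is its root. By Lemma~\ref{nearlinear}, $\M$ attains
every unbounded rate. Taking one of order $\log\log n$, we obtain (P3) from
Theorem~\ref{necessary}(3).

If $\M$ is a graph, then by Ramsey's theorem we can find arbitrarily wide
branchings in which each fibre is a clique or an independent set. So (P4) holds
by Lemma~\ref{compact}, and the first part applies.
\end{proof}

We now check that all five classes occur. The empty graph is of class $1$, and
the complete bipartite graph with two infinite parts is of class $2$. The Rado
graph has no distinct twins, and so is of class $3$. More generally, suppose
that $\M$ is ultrahomogeneous, and that for each finite substructure $A$ the
structure pulled back along the projection $A\times[K]\to A$ embeds in $\M$.
Such embeddings are branchings that preserve the looping $\Mo=\M$. Hence the
Rado $k$-hypergraphs and the generic strict partial order, which have no
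distinct twins, are also of class $3$. Every tournament with trivial definable
closure is of class $5$, since (P4) would make the edge relation symmetric on
each fibre.

For distinct sequences $x$ and $y$, write $x\wedge y$ for the least coordinate
at which they differ.

\begin{proposition}
Let $\M_0$ consist of the finitely supported sequences in $\Ints^\Nats$, with
one ternary relation $T(x,y,z)$ that holds when $x,y,z$ are distinct and
$x\wedge y<y\wedge z$. Then $\M_0$ has trivial definable closure and is of
class $4$.
\end{proposition}

\begin{proof}
Given a finite set $A$, choose a coordinate $s$ beyond the supports of its
elements. Let the fibre over $a\in A$ consist of the sequences obtained from
$a$ by setting coordinate $s$ to a value in $[K]$. Adding a constant to
coordinate $s$ of all sequences that agree with $a$ below $s$ preserves
$\wedge$, so this is a branching. For distinct $b,b'$ in it, $b\wedge b'$
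depends only on $\pi(b)$ and $\pi(b')$. Hence (P4) holds by
Lemma~\ref{compact}, and definable closure is trivial by Lemma~\ref{sampling}.

Suppose that a looping $\Mo$ witnesses (P3). Given distinct $x,y$, choose $z$
with $T(x,y,z)$. In a branching of $\{x,y,z\}$ preserving $\Mo$, take $x'$ over
$x$, distinct $y',y''$ over $y$, and $z'$ over $z$. From $T(x',y',z')$ and
$T(x',y'',z')$ we deduce $T(x',y',y'')$. Thus $\Mo\models T(x,y,y)$ for all
distinct $x,y$. Now take distinct $b,b',b''$ in a branching of a singleton
$\{a\}$ that preserves $\Mo$. As $\Mo\models T(b,b',b')$, we have
$\Mo\models T(a,a,a)$. So both $T(b,b',b'')$ and $T(b',b,b'')$ hold, which is
impossible.
\end{proof}

\section{Ergodic invariant measures}\label{ergodic-sec}

The only measures that we have used without establishing ergodicity are those
of version (A) in Proposition~\ref{p4}. That proposition and
Theorem~\ref{classification} therefore give the following.

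\begin{corollary}
If $k\le3$, then every rate attained by $\M$ is attained ergodically.
\end{corollary}

We now show that this fails in arity $4$, where the ergodic measures
distinguish continuum many structures of class $4$. The idea is to let any two
very close elements reveal a tournament on all of the elements that are further
apart. An ergodic measure of small entropy must then pass through the levels of
a tree one at a time, and we can choose the tree so as to prescribe the pace.

\begin{theorem}\label{four}
Let $0<\beta<1$, and put $\psi(n):=n\log n/(\log\log n)^\beta$. There is a
countable structure $\M_\beta$ with two $4$-ary relations such that some
ergodic invariant measure concentrated on $\M_\beta$ has entropy function
$O(\psi(n))$, but none has entropy function $o(\psi(n))$.
\end{theorem}

\begin{proof}
Here $k=4$ and $\varepsilon=1/40$. Let $\alpha:=1/(1-\beta)$, and for
$s\in\Nats$ put
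\[
J_s:=\{j\in\Nats:s^\alpha<j\le(s+1)^\alpha\}
\qquad\text{and}\qquad
K_s:=1+\sum_{j\in J_s}N_j^c.
\]
Then $K_s$ is odd, and $|J_s|$ is of order $j^\beta$ for $j\in J_s$. Let
$Y:=\prod_s\Ints/K_s\Ints$. For distinct $x,y\in Y$ with $x\wedge y=s$, write
$x\to y$ when $y_s-x_s\in\{1,\dots,(K_s-1)/2\}$. This is a tournament. On
non-repeating tuples from $Y$, define
\begin{align*}
U(x,y,z,z')\quad&\text{if and only if}\quad x\wedge y<z\wedge z',\\
V(x,y,z,z')\quad&\text{if and only if}\quad (x\wedge y)+2\le z\wedge z'
\ \text{ and }\ x\to y.
\end{align*}
Let $\M_\beta$ be the substructure on the finitely supported sequences.

Every countable dense subset of $Y$ is isomorphic to $\M_\beta$. To see this,
go back and forth with finite maps $f$ that preserve $x\wedge y$ and the
difference $y_s-x_s$ at $s=x\wedge y$. To add $x$ to the domain, choose $y$ in
the domain that maximizes $s=x\wedge y$, and send $x$ to an element that agrees
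with $f(y)$ below $s$ and has coordinate $f(y)_s+x_s-y_s$ at $s$.

\smallskip
\emph{The upper bound.} Divide $\Ints/K_s\Ints$ into groups indexed by
$j\in J_s$, of sizes $N_j^c$, putting the one remaining element in the last
group. Choose the coordinates of a point of $Y$ independently, by picking a
group with probability $w_j:=1/|J_s|$ and then an element of it uniformly. An
i.i.d.\ sequence of such points is a.s.\ dense and without repetitions, so it
gives an ergodic invariant measure concentrated on $\M_\beta$.

Let $N_j\le n<N_{j+1}$, where $j\in J_s$. Label a point by its coordinates
below $s$, together with coordinate $s$ if this lies in a group of index at
most $j$. Outside an event of probability $O(n^{-4})$, no two of the first $n$
points agree at coordinate $s+1$, or agree at coordinate $s$ in a group of
index greater than $j$. The labels then determine all values $x\wedge y$, and
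these are at most $s+1$. So $V$ involves $\to$ only on pairs with
$x\wedge y<s$, where the labels determine it. As in \eqref{label}, a label has
entropy $O(\sum_{1\le i\le j}i^{-\beta}2^i)=O(j^{-\beta}2^j)$.
Lemma~\ref{coding} now gives the bound $O(\psi(n))$.

\smallskip
\emph{The lower bound.} Suppose that $\mu$ is ergodic and concentrated on
$\M_\beta$, with entropy function $o(\psi(n))$. We use the notation of
Section~\ref{small-sec}. The relation $U$ determines the function $\wedge$ on
$\M_\beta$, because every value in $\Nats$ is taken on infinitely many disjoint
pairs. The relation $V$ then determines $\to$. Hence both are defined
equivariantly on $\N|_\Nats$.

Let $t_s$ be the density of the pairs with $x\wedge y>s$. By ergodicity it is
a.s.\ constant. It decreases to $0$, and $t_s\ge1/(K_0\cdots K_s)$ by the
Cauchy--Schwarz inequality. Let $u_j$ be the least $s$ such that
$t_s<N_j^{-1/4}$. The sequence $u_j$ is deterministic and non-decreasing. Since
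$\log(K_0\cdots K_s)=O(2^{(s+1)^\alpha})$, we have
\begin{equation}\label{pace}
u_j\ge j^{1-\beta}-O(1).
\end{equation}
From now on $j$ is larger than a suitable deterministic constant.

Suppose that $n=N_j$ is tame and that $C$ is a large $n$-cell. By symmetry, $U$
holds on at most half of $C^4$, and hence, by Lemma~\ref{majority}, on a
proportion at most $n^{-1/4}$. So two independent pairs from $C$ have the same
value of $\wedge$ with probability at least $1-2n^{-1/4}$. It follows that a
single value $\sigma=\sigma(C)$ is taken on a proportion at least
$1-2n^{-1/4}$ of $C^2$. We claim that
\begin{equation}\label{trap}
\sigma(C)\le u_j\le\sigma(C)+1.
\end{equation}
The first inequality holds because the pairs with $x\wedge y=\sigma$ have
density at least $\frac12n^{-2\varepsilon}\ge n^{-1/4}$. If the second fails,
then the pairs $(z,z')$ with $z\wedge z'\ge\sigma+2$ have density at least
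$n^{-1/4}$. For independent random $x,y,x',y'\in C$, with probability at least
$1/3$ we have $x\wedge y=x'\wedge y'=\sigma$ and exactly one of $x\to y$ and
$x'\to y'$. In that case $V(x,y,z,z')$ and $V(x',y',z,z')$ differ for every
such pair $(z,z')$ disjoint from these four elements. Replacing $x$ by $x'$,
and then $y$ by $y'$, we obtain
$\delta_n\ge\frac13n^{-3\varepsilon}n^{-1/4}>n^{-1/2}$. This contradicts
tameness, and so proves \eqref{trap}.

Let $E_j$ be the event that $N_j$ is tame and $C_{N_j}(0)$ is large. By
Lemma~\ref{increment} and \eqref{markov},
\begin{equation}\label{rare}
1-\Prob(E_j)=o(j^{-\beta}).
\end{equation}
On $E_j\cap E_{j+1}$, the nested cells $C_{N_j}(0)$ and $C_{N_{j+1}}(0)$ have
the same value of $\sigma$. Otherwise the pairs from the second cell that take
its value, whose density is at least
$\frac12N_{j+1}^{-2\varepsilon}=\frac12N_j^{-1/10}$, would lie in a set of
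density at most $2N_j^{-1/4}$. So by \eqref{trap}, if
$E_j\cap\dots\cap E_{j'}$ has positive probability, then $u_{j'}\le u_j+1$.

This has two consequences. First, $u_{j+1}\le u_j+1$ for all large $j$, by
\eqref{rare}. Second, $\sum_{i=j}^{j'}(1-\Prob(E_i))\ge1$ whenever
$u_{j'}\ge u_j+2$. By the first, there are at least $u_m/3-O(1)$ disjoint
intervals $[j,j']$ of the second kind below $m$. Hence \eqref{pace} gives
\[
\sum_{i\le m}(1-\Prob(E_i))\ \ge\ \tfrac13m^{1-\beta}-O(1),
\]
whereas by \eqref{rare} this sum is $o(m^{1-\beta})$, a contradiction.
\end{proof}

The structure $\M_\beta$ satisfies (P4) by Theorem~\ref{necessary}(4), and it
fails (P3) by Proposition~\ref{p3}, so it is of class $4$. It therefore has an
invariant measure with entropy function $O(n\log n/\log\log n)$. Thus a mixture
of ergodic measures concentrated on one structure can have an entropy function
of smaller order than any ergodic measure concentrated on it can achieve.

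It would be interesting to describe all of the sets of rates that can be
attained ergodically by structures of class $4$. For structures of class $5$,
one can ask about the infimum of $\limsup\Ent(\mu)(n)/(n\log n)$ over the
invariant measures $\mu$ concentrated on $\M$. It is at most $1$ by
Theorem~\ref{universal}, and we do not know which values it takes.

\end{document}
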